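# A Short Proof of Unbiasedness for Offline Evaluation of Online Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Before deploying an agent that keeps learning, one would like to predict its learning curve from logged episodes. Mandel, Liu, Brunskill, and Popović (2016) showed that per-episode rejection sampling with a fixed normalizer does this without bias, even though a finite log runs out at a random point. Their proof is an induction containing several conditional independence arguments. We give a short, self-contained proof under the same assumptions. The evaluator is a lazy version of the online process, so the binomial theorem gives the distribution of its whole output. Both of their unbiasedness guarantees can be read off from this distribution.

## 1 Introduction

In domains such as education and medicine, testing a reinforcement learning (RL) algorithm on real users is costly. An alternative is to replay logged episodes to the algorithm, discarding some so that the rest resemble its own experience. But the log is finite, and some replays last longer than others. If the length of a replay is related to what happened in it, the replays that reach episode $T$ misrepresent the algorithm.

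Mandel et al. (2016) resolved this for their per-episode rejection sampling (PERS) evaluator. Their main theorem (Theorem 7.1 there) says that when the normalizer $M$ is fixed, any statistic of the first $T$ episodes is unbiased given that episode $T$ is reached. Their Theorem 7.2 removes the conditioning by reweighting.

In this paper, we prove both results with one calculation. Earlier proofs advance one *accepted* episode at a time, which on a finite log means tracking how much data each acceptance has used. We advance one *logged* episode at a time. There are then exactly $N$ steps, each with transition kernel $(1-\frac1M)I+\frac1M K$, where $K$ runs one online episode. All that remains is to expand the $N$th power. The complete proof is in Appendix A, and it assumes no result about rejection sampling.

## 2 Background and Setting

We use the general episodic setting of Mandel et al. (2016). Actions are discrete, while observations and rewards may be continuous. The environment may respond to everything that has happened in the current episode, so no Markov state is assumed. The end of an episode is signaled in the observation, after which the environment starts afresh. Episodes end with probability one, both in the log and online.

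The dataset $D$ consists of $N$ independent episodes collected by a sampling policy $\pi_e$. The algorithm $\mathbb A$ under evaluation may update itself and draw random numbers $\chi_t$ at every timestep. A *record* is an episode together with these random numbers:

$$x=(o_0,\chi_0,a_0,r_0,\;o_1,\chi_1,a_1,r_1,\;\dots,\;o_l,\chi_l).$$

A *history* $h$ consists of the algorithm's initial random numbers followed by finitely many records, so it determines the state of $\mathbb A$. We write $hx$ for $h$ with $x$ appended, $H_T$ for the history through episode $T$, and $\mu$ for the distribution of $H_0$. The return $R^{\mathbb A}(T)$ of episode $T$ is a function of $H_T$.

Let $x_{<t}$ be the part of $x$ that precedes $a_t$, and let $\pi_b$ be the policy that $\mathbb A$ outputs. Define

$$\pi_b(x\mid h)=\prod_t\pi_b(a_t\mid h,x_{<t}),\qquad \pi_e(x)=\prod_t\pi_e(a_t\mid x_{<t}),\qquad w(h,x)=\frac{\pi_b(x\mid h)}{\pi_e(x)}.$$

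Here $\pi_e$ ignores the $\chi_t$, and $w=0$ when $\pi_e(x)=0$. The subscripts $\mathcal E$ and $\mathcal R$ mark probabilities and expectations in the online run and under the evaluator, respectively.

## 3 Related work

Rejection sampling is due to von Neumann (1951). For contextual bandits with uniform logging, Li et al. (2010; 2011) proved by induction on accepted events that replay reproduces the online distribution. Their theorem assumes an infinite stream, so conditioning on survival does not arise. They also remark that each event is kept with a constant probability, independently of all else, which is the intuition behind our proof. Similarly, Mary, Preux, and Nicol (2014) describe replay informally as a change in the speed of time. Dudík et al. (2012) bound the bias caused by raising the acceptance rate, again on an infinite stream, and Tang et al. (2022) extend state-based evaluators to rich observations.

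The closest work is the original proof of Mandel et al. (2016), the only proof of the finite-data theorem that we know of. It rests on a finite-sample rejection lemma and a theorem on the next accepted episode. An induction then shows that the history is conditionally independent, first of the amount of data consumed, and then of survival (their equations (3)–(41)). The single-iteration probabilities we use appear along the way, as their equations (9) and (15). Our contribution is to observe that these probabilities form a complete transition kernel, which makes the rest of the argument unnecessary.

One could also adapt the textbook analysis of rejection sampling (Devroye 1986). This would mean padding the log to an infinite stream, summing a geometric series to separate each accepted sample from its waiting time, inducting over acceptances, and truncating back to $N$ episodes. That route needs the same single-iteration calculation as ours, followed by these four steps in place of one binomial expansion. Table 1 compares the approaches.

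| | Covers finite data | Needs an infinite stream | Derives the law of the next accepted sample | Inducts over acceptances | Needs a separate independence argument |
|---|---|---|---|---|---|
| Li et al. (bandits) | no | yes | yes | yes | no |
| Mandel et al. | yes | no | yes | yes | yes |
| Textbook route | yes | yes | yes | yes | yes |
| This paper | yes | no | no | no | no |

Table 1: Scope and ingredients of the unbiasedness arguments.

Lazy Markov chains are standard (Levin, Peres, and Wilmer 2009), as is the binomial expansion of their powers, a discrete analogue of uniformization (Jensen 1953). We claim only the application to this theorem.

## 4 Fixed-M Per-Episode Rejection Sampling

Algorithm 1 restates the evaluator of Mandel et al. in our notation. Its definition requires a constant $M$ with $w(h,x)\le M$ for all possible $h$ and $x$. Rolling $\mathbb A$ back after a rejection amounts to leaving $h$ unchanged.

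**Algorithm 1** Fixed-M PERS (Mandel et al. 2016)

```
1: Input: dataset D, algorithm 𝔸, sampling policy π_e, bound M
2: Shuffle D and draw h ~ μ
3: for e in D do
4:     Put 𝔸 in the state determined by h
5:     Feed e to 𝔸 step by step, with fresh random numbers, giving a record x
6:     Draw u ~ Uniform(0,1)
7:     if u ≤ w(h,x)/M then h = hx
8: return h
```

Let $g_T$ be the event that the returned history has at least $T$ records. On this event, $H_T$ denotes its prefix through the $T$th record. Since $g_T$ implies $g_1,\dots,g_{T-1}$, conditioning on $g_T$ is the same as conditioning on all of them.

## 5 Unbiasedness Guarantees

To see why $M$ is held fixed, take $N=2$ one-step episodes, two actions, a uniform $\pi_e$, and rewards in $\{0,1\}$ given by fair coin flips. Suppose $\mathbb A$ starts out uniform, stays uniform after reward 1, and commits to one action after reward 0. If $M$ is always reset to its smallest valid value, the first episode is always accepted. The second is accepted with probability 1 after reward 1, and with probability $1/2$ after reward 0. Given $g_2$, the first reward therefore has mean $2/3$ rather than $1/2$. A fixed $M$ removes this effect.

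**Theorem 5.1** (Mandel et al. 2016, Theorem 7.1). *Suppose that $\pi_e$ is known, that $\pi_b(x\mid h)>0$ implies $\pi_e(x)>0$ for all possible $h$ and $x$, and that PERS is run with a fixed $M$. Then for every $T\le N$ and every $f$ whose online expectation exists,*

$$\mathbb E_{\mathcal R}[f(H_T)\mid g_T,\dots,g_1]=\mathbb E_{\mathcal E}[f(H_T)].$$

**Proof Sketch.** In distribution, each iteration runs one online episode with probability $1/M$ and otherwise does nothing. The output is therefore a binomial mixture of online runs of fixed lengths. Conditioning on $g_T$ deletes the components shorter than $T$, and each remaining component begins with an online run of length $T$. See Appendix A.

The second guarantee concerns an estimate that is reported whether or not the evaluator reaches episode $T$. Let

$$b_k=\binom Nk\Big(\frac1M\Big)^k\Big(1-\frac1M\Big)^{N-k},\qquad \phi_T=\sum_{k=T}^N b_k .$$

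Thus $\phi_T=1-\mathrm{Binomial}(N,1/M).\mathrm{cdf}(T-1)$, the weight given in the appendix of Mandel et al.

**Theorem 5.2** (Mandel et al. 2016, Theorem 7.2). *Under the same assumptions, report $R^{\mathbb A}(T)/\phi_T$ if $g_T$ occurs and $0$ otherwise. For each $T=1,\dots,N$, the reported value has expectation $\mathbb E_{\mathcal E}[R^{\mathbb A}(T)]$.*

**Proof Sketch.** The components of length at least $T$ have total weight $\phi_T$. See Appendix A.

## 6 Conclusion

We have shown that both finite-data guarantees for fixed-M PERS follow from its transition kernel and the binomial theorem. The proof also identifies the whole output: it is distributed as an online run stopped after an independent $\mathrm{Binomial}(N,1/M)$ number of episodes. The kernel does not involve $\pi_e$. So, after conditioning on the shuffle, the same proof covers logs in which each episode has its own prespecified sampling policy, provided each satisfies the support condition and the common bound $M$.

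## Appendix

## A Unbiasedness Proofs

**Proof of Theorems 5.1 and 5.2.**

*One iteration.* Fix a history $h$. Let $p(x\mid h)$ be the distribution of the next record online, and let $q(x\mid h)$ be the distribution of the record formed on line 5. Each is a product with one factor per entry of $x$. The factors for observations, rewards, and random numbers are the same in both, because the logged episode came from the same environment and $\mathbb A$ sees it one step at a time. Writing $c$ for their product,¹ we have $p=c\,\pi_b$ and $q=c\,\pi_e$. By the support condition, $qw=p$. Hence the iteration moves from $h$ to $hx$ with probability

$$q(x\mid h)\,\frac{w(h,x)}{M}=\frac1M\,p(x\mid h). \tag{1}$$

These probabilities sum over $x$ to $1/M$. With the remaining probability, the iteration stays at $h$.

*All $N$ iterations.* A shuffled i.i.d. sample is still i.i.d., so each iteration uses an episode and randomness independent of the earlier iterations. The variable $h$ is therefore a Markov chain. By (1) its kernel is $(1-\frac1M)I+\frac1MK$, where $I$ is the identity and $K(h,hx)=p(x\mid h)$ is the kernel of the online run. Since $I$ commutes with $K$, the returned history has distribution

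$$\mu\Big(\big(1-\tfrac1M\big)I+\tfrac1MK\Big)^N=\sum_{k=0}^N b_k\,\mu K^k. \tag{2}$$

*Both guarantees.* The measure $\mu K^k$ is the distribution of an online history with exactly $k$ records. If $k<T$, such a history never satisfies $g_T$. If $k\ge T$, it always does, and its prefix through record $T$ is the online $H_T$. So (2) gives

$$\mathbb E_{\mathcal R}\big[f(H_T)\,\mathbf 1_{g_T}\big]=\phi_T\,\mathbb E_{\mathcal E}[f(H_T)], \tag{3}$$

where the integrand on the left is $0$ off $g_T$. Taking $f=1$ shows that $P_{\mathcal R}(g_T)=\phi_T\ge M^{-N}>0$. Dividing (3) by this number proves Theorem 5.1. The same division with $f(H_T)=R^{\mathbb A}(T)$ proves Theorem 5.2. ∎

¹ When entries are continuous, $c(dx\mid h)$ is the measure on records obtained by composing, in order, the conditional distributions of the non-action entries and counting measure on the actions. Then $\pi_b$ and $\pi_e$ are the densities of $p$ and $q$ with respect to $c$, equation (1) is an equality of measures, and the sum over $x$ is an integral.
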